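# Capacity Constraints Across Nests: A Short Proof by Overfilling and Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feldman and Topaloglu studied assortment optimization under the nested logit model with $m$ nests, $n$ products per nest and one capacity constraint shared by all nests. They showed that linear programming gives an optimal assortment under a cardinality constraint and a 4-approximate assortment under a space constraint. We give a short, self-contained proof of both results. The setting is theirs: dissimilarity parameters lie in $[0,1]$, a customer who enters a nest always buys, weights are positive and revenues are nonnegative. One greedy lemma serves both constraints. It lets each nest overfill by one product and loses no revenue. Under a cardinality constraint, no overfilling occurs. Under a space constraint, we split the final assortment into four feasible parts. The linear programs have $O(m^2n)$ variables and $O(m^2n^3)$ constraints in the first case, and $m+2$ variables and $O(mn^3)$ constraints in the second.

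---

A retailer whose product categories share one shelf cannot plan the categories separately. Under the nested logit model, the categories, or nests, compete for customers as well as for capacity. Feldman and Topaloglu (2014, 2015) showed that the problem is tractable nonetheless. If the number of offered products is limited, then a linear program with $O(m^2n)$ variables and $O(m^2n^4)$ constraints yields an optimal assortment. If their total space is limited, then a linear program with $O(m)$ variables and $O(mn^4)$ constraints yields at least a quarter of the optimal expected revenue.

Their argument keeps capacities feasible at every stage and gives up revenue along the way. An approximation factor arises within each nest and must be carried through the nonlinear expected revenue function. A second factor arises when the nests are combined, and must be carried through a relaxed fixed point equation. In this paper, we do the opposite. We keep all of the revenue, allow capacity to be exceeded in a controlled way, and restore feasibility once, at the end.

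**Main Contributions.** We prove both results in the setting of Section 1, which is that of Feldman and Topaloglu (2014), with a factor of $n$ fewer constraints in the bounds on the linear programs. The simplification comes from two steps.

First, we show that any subset of a nest can be replaced, at no loss, by a greedy set that overfills by at most one product (Lemma 3). This lemma has no approximation factor, and it uses one construction for both types of constraint. Second, under a space constraint, we charge each greedy set only for the larger of two pieces: its largest product, and the rest. The linear program then produces an assortment that earns at least the optimal revenue and visibly consists of four feasible parts. The best part is 4-approximate.

As a result, the approximation factors tracked through Theorem 1, Corollary 2, Lemmas 3 and 4 and Theorem 5 of Feldman and Topaloglu (2014) disappear. So do their auxiliary Lemma 10 and their second candidate construction. A single application of duality replaces their Lemmas 6 and 7. The only outside facts we use are linear programming duality, the support bound for vertices, flow decomposition and the weighted arithmetic-geometric mean inequality.

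**Related Literature.** The closest work is Feldman and Topaloglu (2014), whose numbering we cite. It contains the only proof of both results that we know. We keep their plan of generating candidates in each nest and combining them by linear programming. We also keep their dynamic program over remaining capacity, their screening of products by size, and their use of the fact, from Sinha and Zoltners (1979), that a basic solution of a multiple choice knapsack relaxation is fractional in at most one class.

Linearizing a ratio goes back to Charnes and Cooper (1962) and Dinkelbach (1967), and Davis et al. (2014) apply it to the nested logit model. The threshold and the concavity step in Lemma 3 are due to Gallego and Topaloglu (2014). Ordering products along a family of lines is due to Rusmevichientong et al. (2010). Xie (2016) also uses $O(n^2)$ candidates per nest, for cardinality limits imposed separately on each nest. Overfilling by one item and splitting afterwards is a standard device for knapsack and assignment problems; see Shmoys and Tardos (1993) and Chekuri and Khanna (2005). Subadditivity of revenue under substitutable choice is also known; see Lemma 8 in Udwani (2021). Our contribution is to combine these tools through the charge described above.

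Later work improves the algorithms in other directions. Xie and Ge (2018) report a combinatorial algorithm with running time $O(m^3n^2\log mn)$ for the cardinality constraint. Segev (2022) gives a fully polynomial time approximation scheme for the space constraint, by discretizing a continuous-state dynamic program. We claim no improvement on that running time or that guarantee.

**Organization.** Section 1 states the problem. Section 2 turns the maximization of a ratio into a linear program. Section 3 builds the candidate assortments. Sections 4 and 5 prove the results for cardinality and space constraints. Section 6 concludes.

## 1 Problem Formulation

Let $M=\{1,\dots,m\}$ index the nests and $N=\{1,\dots,n\}$ the products in a nest. Product $j$ in nest $i$ has preference weight $v_{ij}>0$, revenue $r_{ij}\ge0$ and size $w_{ij}>0$. Nest $i$ has dissimilarity parameter $\gamma_i\in[0,1]$, and the no purchase option has weight $v_0>0$. For $S\subseteq N$, write

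$$
V_i(S)=\sum_{j\in S}v_{ij},\qquad R_i(S)=\frac{\sum_{j\in S}v_{ij}\,r_{ij}}{V_i(S)},\qquad C_i(S)=\sum_{j\in S}w_{ij}.
$$

An empty nest attracts no customers, so we set $R_i(\emptyset)=0$ and $V_i(\emptyset)^{\gamma_i}=0$, even when $\gamma_i=0$. The expected revenue of an assortment $(S_1,\dots,S_m)$ is

$$
\Pi(S_1,\dots,S_m)=\frac{\sum_{i\in M}V_i(S_i)^{\gamma_i}R_i(S_i)}{v_0+\sum_{i\in M}V_i(S_i)^{\gamma_i}}. \tag{1}
$$

Given a capacity $c\ge0$, an assortment is *feasible* if $\sum_{i\in M}C_i(S_i)\le c$. We call this a *cardinality constraint* when all sizes equal one, and a *space constraint* when the sizes are arbitrary. Let $z^*$ be the largest expected revenue of a feasible assortment. A feasible assortment is *4-approximate* if it earns at least $z^*/4$. As in Feldman and Topaloglu (2014), the powers $V_i(S)^{\gamma_i}$ enter the linear programs as exact coefficients.

Define the *surplus* of $S$ at level $z$ by $g_i(S,z)=V_i(S)^{\gamma_i}(R_i(S)-z)$. Clearing the denominator in (1) gives

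$$
\Pi(S_1,\dots,S_m)\ge z\quad\Longleftrightarrow\quad\sum_{i\in M}g_i(S_i,z)\ge v_0\,z. \tag{2}
$$

## 2 Linear Programming Representation

We will combine the nests by maximizing a ratio over a polytope. The next lemma is the standard way to do so.

**Lemma 1** *Let $P=\{x\ge0:Ex=a\}$ be nonempty and bounded, and let $\rho(x)=p^\top x/(v_0+q^\top x)$ with $q\ge0$. Then $\hat z=\max_{x\in P}\rho(x)$ is the optimal value of the linear program*

$$
\min_{y,z}\ \{\,z\;:\;E^\top y\ge p-z\,q,\ \ a^\top y\le v_0\,z\,\}. \tag{3}
$$

*Moreover, any vertex $\hat x$ of $P$ that maximizes $(p-\hat z\,q)^\top x$ satisfies $\rho(\hat x)=\hat z$.*

*Proof.* We have $z\ge\hat z$ if and only if $\max_{x\in P}(p-zq)^\top x\le v_0z$. By duality, this holds if and only if some $y$ makes $(y,z)$ feasible for (3). At $z=\hat z$, the maximum equals $v_0\hat z$, since a maximizer of $\rho$ attains that value. Thus $(p-\hat zq)^\top\hat x=v_0\hat z$, which says that $\rho(\hat x)=\hat z$. $\square$

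Problem (3) has a variable for each row of $E$ and a constraint for each column, plus one more of each. In our applications, a coordinate of $x$ that stands for offering $T$ in nest $i$ has coefficient $V_i(T)^{\gamma_i}R_i(T)$ in $p$ and $V_i(T)^{\gamma_i}$ in $q$. Its coefficient in $p-zq$ is therefore $g_i(T,z)$, and $\rho$ agrees with $\Pi$ at points that represent assortments.

## 3 Candidate Assortments

In this section, we build a small collection of subsets of each nest that can stand in for all other subsets. Fix a nest and drop its index. For $u\in\mathbb R$, define the *density* of product $k$ as

$$
d_k(u)=v_k\,(r_k-u)/w_k .
$$

The *order at $u$* lists the products by decreasing density, with ties broken by index. The collection $\mathcal A$ of *candidates* consists of the empty set and the sets

$$
T(u,j,h)=\{k\in N:\ w_k\le w_h,\ \text{and $k$ comes no later than $j$ in the order at $u$}\}
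$$

for $u\in\mathbb R$ and $j,h\in N$. The next lemma counts them.

**Lemma 2** *We have $|\mathcal A|\le2n^3$, and $|\mathcal A|\le2n^2$ under a cardinality constraint. The candidates can be listed in polynomial time.*

*Proof.* Fix $j$ and $h$. The set $T(u,j,h)$ depends on $u$ only through the signs of the $n-1$ affine functions $d_k(u)-d_j(u)$, $k\ne j$. The roots of the nonconstant ones cut $\mathbb R$ into at most $2n-1$ points and open intervals. The signs are constant on each piece, so one value of $u$ per piece suffices. When all sizes are equal, $h$ plays no role. $\square$

We now assign each set $T$ a *charge* $B(T)$. Under a cardinality constraint, $B(T)=|T|$. Under a space constraint, $B(\emptyset)=0$ and otherwise

$$
B(T)=\max\Big\{\max_{k\in T}w_k,\ \ C(T)-\max_{k\in T}w_k\Big\}.
$$

Thus a nonempty set splits into a largest product and a remainder, each using at most $B(T)$ units of space. The next lemma is the heart of the paper.

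**Lemma 3** *For every $S\subseteq N$ and $z\in\mathbb R$, some candidate $T$ satisfies $B(T)\le C(S)$ and $g(T,z)\ge g(S,z)$.*

*Proof.* If $g(S,z)\le0$, take $T=\emptyset$. Otherwise, $S$ is nonempty and $R(S)>z$. Let $h$ be a largest product in $S$, and put

$$
u=\gamma\,z+(1-\gamma)\,R(S)\le R(S).
$$

Call product $k$ *eligible* if $w_k\le w_h$ and $d_k(u)\ge0$. A product of highest revenue in $S$ is eligible. Collect the eligible products in the order at $u$, stopping when their total size reaches $C(S)$ or when none is left. Let $T$ be the resulting nonempty set and $j$ its last product. Then $T=T(u,j,h)$, so $T$ is a candidate.

By construction, $C(T)-w_j<C(S)$. Under a cardinality constraint, this gives $|T|\le|S|$. Under a space constraint, it gives $B(T)\le C(S)$, because each product in $T$ has size at most $w_h\le C(S)$.

Next, we claim that the additive function $L(X)=\sum_{k\in X}w_k\,d_k(u)=V(X)\,(R(X)-u)$ satisfies $L(T)\ge L(S)$. Let $S'$ be the set of eligible products in $S$. The other products in $S$ have negative density, so $L(S')\ge L(S)$. If $T$ contains all eligible products, then $L(T)\ge L(S')$. If not, then $C(T)\ge C(S')$. Densities are at least $d_j(u)$ on $T\setminus S'$ and at most $d_j(u)$ on $S'\setminus T$, so

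$$
L(T)-L(S')\ge d_j(u)\,\big(C(T)-C(S')\big)\ge0 .
$$

This proves the claim.

Finally, put $t=V(S)/V(T)$. The claim reads $R(T)-u\ge t\,(R(S)-u)=\gamma\,t\,(R(S)-z)$. Adding $u-z=(1-\gamma)(R(S)-z)$ and using the arithmetic-geometric mean inequality, we get

$$
R(T)-z\ \ge\ (\gamma\,t+1-\gamma)\,(R(S)-z)\ \ge\ t^{\gamma}\,(R(S)-z).
$$

Multiplying by $V(T)^\gamma$ gives $g(T,z)\ge g(S,z)$. $\square$

Restoring the nest index, we write $\mathcal A_i$ and $B_i$ for the candidates and charges in nest $i$. The next corollary shows that candidates lose no revenue under either constraint.

**Corollary 4** *There are candidates $T_i\in\mathcal A_i$, $i\in M$, with $\sum_{i\in M}B_i(T_i)\le c$ and $\Pi(T_1,\dots,T_m)\ge z^*$.*

*Proof.* Apply Lemma 3 with $z=z^*$ to each nest of an optimal assortment, and use (2). $\square$

## 4 Cardinality Constraint

Under a cardinality constraint, the charge is the true capacity consumption. It remains only to find the best combination of candidates, which is a path problem.

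**Theorem 5** *In the setting of Section 1 with a cardinality constraint, an optimal assortment can be found by solving a linear program with $O(m^2n)$ variables and $O(m^2n^3)$ constraints, followed by a longest path computation.*

*Proof.* We may assume that $c$ is an integer with $c\le mn$. Form a network with nodes $(i,b)$ for $i=1,\dots,m+1$ and $b=0,\dots,c$. For each $i\in M$ and $T\in\mathcal A_i$ with $b+|T|\le c$, include an arc from $(i,b)$ to $(i+1,b+|T|)$ that stands for offering $T$ in nest $i$. The paths from $(1,0)$ to layer $m+1$ are exactly the feasible assortments made of candidates.

Let $P$ be the set of nonnegative arc flows whose net outflow is one at $(1,0)$ and zero at every other node of the first $m$ layers. The network is acyclic, so by flow decomposition $P$ is the convex hull of these paths. Corollary 4 gives $\hat z\ge z^*$. By Lemma 1, a longest path under the arc lengths $g_i(T,\hat z)$ is a feasible assortment with expected revenue $\hat z$, and so it is optimal. The system defining $P$ has $m(c+1)=O(m^2n)$ rows and, by Lemma 2, at most $2m(c+1)n^2=O(m^2n^3)$ columns. $\square$

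## 5 Space Constraint

Under a space constraint, we limit the total charge on average and repair the outcome by splitting. Discard all candidates whose charge exceeds $c$; Corollary 4 does not use them. Let $P$ be the set of nonnegative solutions $(x,s)$ to

$$
\sum_{T\in\mathcal A_i}x_i(T)=1\quad\forall\,i\in M,\qquad\quad\sum_{i\in M}\sum_{T\in\mathcal A_i}B_i(T)\,x_i(T)+s=c, \tag{4}
$$

where the slack $s$ has coefficient zero in $p$ and $q$. For this polytope, problem (3) reads

$$
\min\Big\{z:\ y_i+B_i(T)\,\Delta\ge g_i(T,z)\ \ \forall\,i\in M,\ T\in\mathcal A_i,\quad\Delta\ge0,\quad\sum_{i\in M}y_i+c\,\Delta\le v_0z\Big\}. \tag{5}
$$

This is essentially the linear program (15)-(18) of Feldman and Topaloglu (2014), with charges in place of capacity consumptions. By Lemma 2, it has $m+2$ variables and $O(mn^3)$ constraints.

**Theorem 6** *In the setting of Section 1 with a space constraint, let $\hat z$ be the optimal value of (5). From any vertex $\hat x$ of (4) that maximizes $\sum_{i}\sum_T g_i(T,\hat z)\,x_i(T)$, one can read off a feasible assortment $(\hat S_1,\dots,\hat S_m)$ with*

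$$
z^*\le\hat z\le4\,\Pi(\hat S_1,\dots,\hat S_m).
$$

*Proof.* The candidates in Corollary 4 give a point of $P$, so $\hat z\ge z^*$ by Lemma 1.

Since (4) has $m+1$ equations, $\hat x$ has at most $m+1$ positive coordinates, and each nest needs at least one. So there is a nest $\ell$ such that every nest $i\ne\ell$ puts weight one on a single candidate $T_i$. Among the candidates with positive weight in nest $\ell$, let $T_\ell$ have the largest surplus at $\hat z$. By Lemma 1,

$$
\sum_{i\in M}g_i(T_i,\hat z)\ \ge\ \sum_{i\in M}\sum_{T\in\mathcal A_i}g_i(T,\hat z)\,\hat x_i(T)\ =\ v_0\,\hat z,
$$

so $\Pi(T_1,\dots,T_m)\ge\hat z$ by (2).

Mark one largest product in each nonempty $T_i$. Partition $(T_1,\dots,T_m)$ into four assortments, according to whether a product is marked and whether it lies in nest $\ell$. Each of the two parts outside nest $\ell$ uses space at most $\sum_{i\ne\ell}B_i(T_i)$, which is at most $c$ by (4). Each of the two parts inside nest $\ell$ uses space at most $B_\ell(T_\ell)\le c$. Thus all four parts are feasible.

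By (1), the revenue $\Pi(T_1,\dots,T_m)$ is the sum, over the offered products, of the terms

$$
r_{ij}\,v_{ij}\,\frac{V_i(T_i)^{\gamma_i-1}}{v_0+\sum_{k\in M}V_k(T_k)^{\gamma_k}} .
$$

All dissimilarity parameters lie in $[0,1]$ and $r_{ij}\ge0$, so such a term cannot decrease when other products are withdrawn. Each product therefore earns at least as much in its own part as in the whole assortment. The revenues of the four parts add up to at least $\hat z$, and we take $(\hat S_1,\dots,\hat S_m)$ to be the best part. $\square$

## 6 Conclusions

Both guarantees of Feldman and Topaloglu follow from one statement about a single nest: a greedy set that may overfill by one product is as good as the set it replaces. With unit sizes this gives an exact method. With arbitrary sizes, the factor of four is simply the number of parts in the final split.

Separate limits $C_i(S_i)\le\bar c_i$ on the nests can be added by discarding the candidates with $B_i(T)>\bar c_i$. Corollary 4 survives because of Lemma 3, and each output uses at most $B_i(T_i)$ units of capacity in nest $i$.

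We have addressed only the worst case guarantees. The value $\hat z$ in Theorem 6 is an upper bound on $z^*$, but it may be loose, and we do not offer it as a substitute for the bound in Section 6 of Feldman and Topaloglu (2014). Our assortment under a space constraint can also differ from theirs, so their numerical findings do not automatically carry over to it.
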